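\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TPS}{T^{\mathrm{PS}}_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Delayed loss of weak scalability of time parallel Schwarz]{Exponentially delayed loss of weak scalability of time parallel Schwarz methods for parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{parallel-in-time methods, parallel Schwarz, weak scalability, optimal control, lower bounds, causal projections}
\subjclass[2020]{Primary 65M55; Secondary 49N10, 47L35, 35Q93}

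\begin{abstract}
The time parallel Schwarz method is weakly scalable for the heat equation when the state is controlled and observed everywhere. We study how much of this property survives for general bounded control and observation operators, assuming that the convergence factor is at most $\eps\le 1/3$ on every decomposition into two time intervals. The answer is governed by the number $N_\eps=\exp(\pi^2/(4\eps))$. We prove that the method converges on every partition into at most $N_\eps/42$ intervals. We then construct a heat control problem, with one actuator and one sensor, which satisfies the assumption and for which the method diverges on $N$ intervals of a fixed length for every $N\ge 4N_\eps$. Thus neither arbitrarily fast convergence on two intervals, nor convergence on all partitions of any prescribed size, implies weak scalability. If the assumption still holds after the spatial operator is shifted by $-\beta$, we show that the method is weakly scalable whenever the interval length satisfies $\beta\Delta t>50/N_\eps$, and that this can fail for $\beta\Delta t=1/(8N_\eps)$. The upper bounds require neither symmetry nor diagonalization.
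\end{abstract}

\maketitle

\section{Introduction}

The optimality system of a parabolic control problem couples a state equation, which runs forward in time, to an adjoint equation, which runs backward. Time domain decomposition cuts the horizon into intervals and solves a small control problem on each of them. In the time parallel Schwarz method (time PSM), the intervals do not overlap. Each one receives an initial state from its left neighbor and a final adjoint state from its right neighbor.

Much of the convergence theory for this method concerns two intervals. Gander and Kwok~\cite{GK} proved convergence without overlap for distributed control, Kwok~\cite{Kwok} studied optimized transmission conditions by energy estimates, Gander and Lu~\cite{GL} compared several variants, and Cocquet and Lu~\cite{CL} treated the passage to controllability problems. For general linear-quadratic problems, overlapping decompositions are known to converge on many intervals when the overlap is large enough~\cite{NSAZ, ZAN}. Without overlap, convergence cannot be taken for granted: Heinkenschloss~\cite{Hein} observed spectral radii above one for Gauss--Seidel sweeps over time intervals, and therefore used them as preconditioners.

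For computations over long horizons, the relevant property is \emph{weak scalability}. It asks that the spectral radius of the iteration on $N$ intervals of a fixed length $\Delta t$ stay below a constant smaller than one as $N$ grows. For decompositions in space, see~\cite{CG, CCGV, BDKP}. Lu and Vanzan~\cite{LV} established weak scalability of the time PSM for the heat equation with control and observation on the whole domain. They diagonalize the spatial operator and study one block Toeplitz matrix for each eigenvalue. For their model, the convergence known for two intervals carries over to any number of intervals.

General actuators and sensors couple the eigenmodes, so that this reduction is no longer available. An extension of~\cite{LV} to such problems must at least assume that the method works on two intervals. We assume more: on \emph{every} decomposition of \emph{every} horizon into two intervals, the convergence factor is at most $\eps\le 1/3$, where $\eps$ may be as small as one likes. We ask three questions.
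\begin{itemize}
\item Does a sufficiently small $\eps$ imply weak scalability?
\item For how many intervals does it guarantee convergence, and how fast can the error grow beyond that number?
\item How long must the intervals be, relative to the time scale of the problem, for weak scalability to hold?
\end{itemize}
The answer to the first question is negative, already for the heat equation on a square with one actuator and one sensor. The other two are answered, up to absolute constants, by the single quantity
\begin{equation}\label{eq:Neps}
N_\eps:=\exp\Big(\frac{\pi^2}{4\eps}\Big).
\end{equation}
The method always converges on at most $N_\eps/42$ intervals, and it can diverge for all $N\ge4N_\eps$. On uniform partitions its spectral radius never exceeds $\exp(50/N_\eps)$, and it can exceed $\exp(1/(4N_\eps))$. To measure the time scale, suppose that the two-interval bound still holds when the spatial operator $A$ is replaced by $A-\beta I$. Then $\beta\Delta t>50/N_\eps$ implies weak scalability, whereas $\beta\Delta t=1/(8N_\eps)$ does not. We know of no earlier result that locates this transition. In the example, the divergence is invisible to any two-interval analysis and to any experiment with at most $N_\eps/42$ intervals.

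We use two techniques. For the upper bounds, the two-interval assumption yields a nearly orthogonal causal projection onto the trajectories of the system. This step is a form of a known result in robust control~\cite{GM, Fein} and rests on Arveson's distance formula~\cite{Arv}. We continue the projection analytically and turn each eigenvalue into a curve that joins two antipodal points of a sphere. For the example, we start from a delay system that is nearly extremal for this argument and approximate it by a heat equation. We then detect an unstable eigenvalue, for all large $N$ at once, through one Taylor coefficient of a determinant. The logarithm behind~\eqref{eq:Neps} is related to that of triangular truncation~\cite{KP}, which also appears in Oswald's worst-case analysis of SOR~\cite{Osw}.

Section~\ref{sec:2} defines the method and describes its eigenvalues geometrically. Section~\ref{sec:3} proves the upper bounds. Section~\ref{sec:4} constructs the example, and Section~\ref{sec:5} discusses the scope of the results.

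\section{Model problem}\label{sec:2}

Let $V$, $U$ and $Y$ be Hilbert spaces, complexified when spectra are considered. Throughout, $-A$ generates a strongly continuous semigroup $e^{-tA}$ on $V$ that is compact for $t>0$, and $B:U\to V$ and $C:V\to Y$ are bounded. This includes the Dirichlet Laplacian on a bounded domain, as well as every matrix $A$ obtained by a discretization in space. Given $\nu>0$ and a target $\hat y$, we minimize
\[
\frac12\|Cy-\hat y\|^2_{L^2(0,T;Y)}+\frac\nu2\|u\|^2_{L^2(0,T;U)}
\quad\text{subject to}\quad \dot y+Ay=Bu,\quad y(0)=y_0.
\]
The optimal control is $u=\nu^{-1}B^*p$, where, in the mild sense,
\begin{equation}\label{eq:opt}
\dot y+Ay=\nu^{-1}BB^*p,\qquad \dot p-A^*p=C^*(Cy-\hat y),
\end{equation}
with $y(0)=y_0$ and $p(T)=0$. The problem studied in~\cite{LV} has $B=C=I$.

\subsection{Time parallel Schwarz method}
Let $0=t_0<t_1<\dots<t_N=T$ with $N\ge2$. The partition is \emph{uniform} if $t_n=n\Delta t$. At iteration $\ell$, the time PSM computes the solution $(y_n^\ell,p_n^\ell)$ of~\eqref{eq:opt} on $(t_{n-1},t_n)$ with
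\begin{equation}\label{eq:PSM}
y_n^\ell(t_{n-1})=y_{n-1}^{\ell-1}(t_{n-1}),\qquad p_n^\ell(t_n)=p_{n+1}^{\ell-1}(t_n).
\end{equation}
At the ends of the horizon, these conditions are replaced by $y_1^\ell(0)=y_0$ and $p_N^\ell(T)=0$. Each local problem is the optimality system of a strongly convex quadratic problem, and is therefore well posed.

The errors satisfy the same iteration with $y_0=0$ and $\hat y=0$, which we assume from now on. The interface values $\boldsymbol e^\ell:=(y_n^\ell(t_n),p_{n+1}^\ell(t_n))_{n=1}^{N-1}$ then obey $\boldsymbol e^\ell=\TPS\boldsymbol e^{\ell-1}$ for a linear operator $\TPS$ on $V^{2(N-1)}$. By the variation of constants formula, $\TPS$ inherits compactness from the semigroup, so its nonzero spectrum consists of eigenvalues. We say that the method converges if its spectral radius satisfies $\rho(\TPS)<1$, and diverges if $\rho(\TPS)>1$. It is weakly scalable for a given $\Delta t$ if $\sup_N\rho(\TPS)<1$ on the uniform partitions.

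\begin{definition}[Two-interval factor]\label{def:rho}
Let $\rho_2(\tau,T)$ be the spectral radius for the partition $0<\tau<T$. The two-interval factor of the problem is
\[
\varrho:=\sup_{0<\tau<T<\infty}\rho_2(\tau,T).
\]
For $\beta\ge0$, we denote by $\varrho_\beta$ the two-interval factor of the problem with $A$ replaced by $A-\beta I$.
\end{definition}

For the model of~\cite{LV}, with smallest eigenvalue $\lambda_1>0$, the computation in~\cite{GL} gives $\varrho=(\sqrt{1+\nu\lambda_1^2}+\sqrt\nu\lambda_1)^{-1}$.

\subsection{Eigenvalues of the iteration operator}
Define the input-output map and its graph by
\[
(Gu)(t):=\int_0^t g(t-t')u(t')\,dt',\qquad g(t):=\nu^{-1/2}Ce^{-tA}B,
\]
\[
\G:=\{(u,Gu):u\in L^2(0,T;U)\}\subset\mathcal H:=L^2(0,T;U\times Y).
\]
Set $n(t):=n$ for $t\in(t_{n-1},t_n)$. For $z\in\mathbb C$, let $G_z$ be the operator with kernel $z^{n(t)-n(t')}g(t-t')$, $t'<t$, and let $\G_z$ be its graph. If $z\neq0$ and $D_z$ denotes multiplication by $z^{n(t)}$, then $G_z=D_zGD_z^{-1}$ and $\G_z=D_z\G$.

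\begin{lemma}\label{lem:eig}
For $z\ne0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $1/z$ is an eigenvalue of $\TPS$;
\item[(ii)] $I+(G_{\bar z})^*G_z$ has a nontrivial kernel;
\item[(iii)] some nonzero element of $\G_z$ is orthogonal to $\G_{\bar z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:PSM}, statement (i) holds if and only if there is a nonzero pair $(y,p)$ that solves~\eqref{eq:opt} on each interval, with $y(0)=0$, $p(T)=0$ and
\begin{equation}\label{eq:jumps}
y(t_n^+)=z\,y(t_n^-),\qquad p(t_n^-)=z\,p(t_n^+),\qquad 1\le n\le N-1.
\end{equation}
With $u:=\nu^{-1/2}B^*p$, these conditions read
\[
\begin{aligned}
y(t)&=\nu^{-1/2}\int_0^tz^{n(t)-n(t')}e^{-(t-t')A}Bu(t')\,dt',\\
p(t')&=-\int_{t'}^Tz^{n(t)-n(t')}e^{-(t-t')A^*}C^*Cy(t)\,dt.
\end{aligned}
\]
Hence $Cy=G_zu$ and $u=-(G_{\bar z})^*G_zu$, and $u=0$ would force $y=p=0$. Conversely, the two formulas turn a nonzero $u$ in the kernel into a nonzero pair $(y,p)$. Finally, (ii) and (iii) are equivalent because $\langle(u,G_zu),(u',G_{\bar z}u')\rangle=\langle u+(G_{\bar z})^*G_zu,u'\rangle$ for all $u'$.
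\end{proof}

Applying $D_z^{-1}$ to $(y,p)$ changes the two factors in~\eqref{eq:jumps} into $1$ and $z^2$. This is the eigenvalue problem of the alternating method, which sweeps from left to right. As in Young's theory~\cite{Young}, its spectral radius is therefore $\rho(\TPS)^2$, and all convergence and divergence thresholds below apply to it as well.

\subsection{Two time intervals}
On two intervals, the convergence factor compares the optimal future cost of a trajectory with its past cost. On an infinite horizon, this ratio corresponds to the largest of the LQG characteristic values of~\cite{JS}.

\begin{lemma}\label{lem:two}
We have $\rho_2(\tau,T)\le\eps$ if and only if for every $v\in\G$ there is a $v'\in\G$ such that
\begin{equation}\label{eq:cont}
v'=v\ \text{ on }(0,\tau),\qquad \int_\tau^T\|v'(t)\|^2dt\le\eps^2\int_0^\tau\|v(t)\|^2dt.
\end{equation}
Moreover, $\varrho_\beta$ is nondecreasing in $\beta$.
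\end{lemma}

\begin{proof}
Write $G_z=\left(\begin{smallmatrix}G_-&0\\ zH&G_+\end{smallmatrix}\right)$ with respect to the two intervals. The block $H$ is compact, since it factors through the state at time $\tau$. Eliminating the second component of $u=(u_-,u_+)$ in Lemma~\ref{lem:eig}(ii) gives
\[
(I+G_-^*G_-)u_-+z^2H^*(I+G_+G_+^*)^{-1}Hu_-=0.
\]
This is a compact self-adjoint generalized eigenvalue problem for $-z^{-2}$. Therefore
\[
\begin{aligned}
\rho_2(\tau,T)^2&=\sup_{u_-\ne0}\frac{\langle(I+G_+G_+^*)^{-1}Hu_-,Hu_-\rangle}{\|u_-\|^2+\|G_-u_-\|^2}\\
&=\sup_{u_-\ne0}\ \min_{u_+}\frac{\|u_+\|^2+\|Hu_-+G_+u_+\|^2}{\|u_-\|^2+\|G_-u_-\|^2},
\end{aligned}
\]
which proves the first claim. The graph associated with $A-\beta I$ is $\G^\beta:=e^{\beta t}\G$. For this problem, the criterion is thus~\eqref{eq:cont} with the weight $e^{2\beta(t-\tau)}$ in both integrals. Decreasing $\beta$ decreases the left-hand side and increases the right-hand side.
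\end{proof}

\section{Scalability analysis}\label{sec:3}

By Lemma~\ref{lem:eig}, an eigenvalue appears only when $\G_z$ has turned through a right angle relative to $\G_{\bar z}$. We show that the two-interval factor limits the speed of this rotation. Section~\ref{sec:proj} constructs the projections that measure it. Section~\ref{sec:finite} then treats arbitrary partitions with a bounded number of intervals, and Section~\ref{sec:uniform} treats uniform partitions with any number of intervals.

\subsection{Causal projections}\label{sec:proj}
Let $\F_\tau\subset\mathcal H$ consist of the functions that vanish on $(0,\tau)$. A projection onto $\G$ is a bounded operator $Q=Q^2$ with range $\G$, not necessarily orthogonal.

We use Arveson's distance formula~\cite{Arv} in its finite block form, which follows from Parrott's theorem~\cite{Par}; see~\cite[Chapter 9]{Dav}. Let $\mathcal N_1\supset\dots\supset\mathcal N_d$ and $\mathcal M_1\supset\dots\supset\mathcal M_d$ be closed subspaces of Hilbert spaces $\mathcal K$ and $\mathcal L$, respectively, and let $X:\mathcal K\to\mathcal L$ be bounded. Then there is a bounded $Z:\mathcal K\to\mathcal L$ with $Z\mathcal N_n\subset\mathcal M_n$ for all $n$ and
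\begin{equation}\label{eq:arveson}
\|X-Z\|=\max_n\ \sup\{\operatorname{dist}(Xx,\mathcal M_n):x\in\mathcal N_n,\ \|x\|\le1\}.
\end{equation}
In view of Lemma~\ref{lem:two}, the next lemma is a finite-horizon version of the formula for the optimal robustness margin in~\cite{GM, Fein}. We include a proof in our notation.

\begin{lemma}\label{lem:proj}
\begin{enumerate}
\item[(a)] If a projection $Q$ onto $\G$ satisfies $Q\F_\tau\subset\F_\tau$ and $\|Q\|^2\le1+\eps^2$, then $\rho_2(\tau,T)\le\eps$.
\item[(b)] If $\rho_2(t_n,T)\le\eps$ for $1\le n\le N-1$, then there is a projection $Q$ onto $\G$ with $Q\F_{t_n}\subset\F_{t_n}$ for all these $n$ and $\|Q-Q^*\|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $v\in\G$ as $v=v_-+v_+$ with $v_+\in\F_\tau$ and $v_-\perp\F_\tau$. Then $v':=Qv_-=v-Qv_+$ belongs to $\G$, equals $v$ on $(0,\tau)$, and satisfies $\|v'\|^2\le(1+\eps^2)\|v_-\|^2$. This is~\eqref{eq:cont}.

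(b) Let $\Pi$ be the orthogonal projection onto $\G$, and set $\Pi^\perp:=I-\Pi$ and $\mathcal M_n:=\G\cap\F_{t_n}$. We first show that
\begin{equation}\label{eq:dist}
\operatorname{dist}(\Pi f,\mathcal M_n)\le\eps\|\Pi^\perp f\|\qquad\text{for all }f\in\F_{t_n}.
\end{equation}
Neither side changes if an element of $\mathcal M_n$ is added to $f$, so we may assume $f\perp\mathcal M_n$. Then $v:=\Pi f$ is also orthogonal to $\mathcal M_n$. It thus has the smallest norm among the elements of $\G$ that agree with it on $(0,t_n)$. By Lemma~\ref{lem:two}, its part $v_+$ on $(t_n,T)$ satisfies $\|v_+\|\le\eps(1+\eps^2)^{-1/2}\|v\|$. From $\|v\|^2=\langle v_+,f\rangle$ we obtain
\[
(1+\eps^2)\|v\|^2\le\eps^2\|f\|^2=\eps^2\big(\|v\|^2+\|\Pi^\perp f\|^2\big),
\]
and~\eqref{eq:dist} follows.

The map $Q^\circ(u,w):=(u,Gu)$ is a projection onto $\G$ that sends $\F_{t_n}$ into $\mathcal M_n$. Let $X:\G^\perp\to\G$ be its restriction, and let $\mathcal N_n$ be the closure of $\Pi^\perp\F_{t_n}$. For $f\in\F_{t_n}$ we have $X\Pi^\perp f=Q^\circ f-\Pi f$, so~\eqref{eq:dist} bounds the right-hand side of~\eqref{eq:arveson} by $\eps$. With the resulting $Z$, define
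\[
Q:=Q^\circ-Z\Pi^\perp=\Pi+(X-Z)\Pi^\perp.
\]
The first expression shows that $Q$ leaves each $\F_{t_n}$ invariant. The second shows that it is a projection onto $\G$ and that $\|Q-Q^*\|=\|X-Z\|\le\eps$.
\end{proof}

The projection in (b) is block lower triangular with respect to the time intervals. Hence $Q_z:=D_zQD_z^{-1}$ is a polynomial in $z$ of degree at most $d:=N-1$, and for $z\neq0$ it is a projection onto $\G_z$. We write
\[
2Q_z-I=S_z+iK_z,\qquad S_z=S_z^*,\quad K_z=K_z^*.
\]

\begin{lemma}\label{lem:family}
Under the assumption of Lemma~\ref{lem:proj}(b), the following hold.
\begin{enumerate}
\item[(i)] $S_z^2=I+K_z^2$ for all $z$, and $\|K_z\|\le\eps$ for $|z|\le1$.
\item[(ii)] Let $|\omega|=1$. The derivatives of $s\mapsto S_{s\omega}$ and $s\mapsto K_{s\omega}$ have norm at most $4\eps/(\pi(1-s^2))$ for $0\le s<1$, and at most $d\eps\max\{1,s\}^{d-1}$ for all $s\ge0$.
\item[(iii)] Let $z\ne0$ and $\|x\|=1$. If $x\in\G_z$, then $S_zx-x$ is orthogonal to $x$ and has norm at most $\|K_z\|$. If $x\perp\G_z$, the same is true of $S_zx+x$.
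\end{enumerate}
\end{lemma}

\begin{proof}
The identity in (i) is the self-adjoint part of $(2Q_z-I)^2=I$. For a unit vector $x$, consider the polynomial $P(z):=\langle(2Q_z-I)x,x\rangle$, with real part $\langle S_zx,x\rangle$ and imaginary part $\langle K_zx,x\rangle$. For $|z|=1$ the operator $D_z$ is unitary, so $\|K_z\|=\|Q-Q^*\|\le\eps$. By the maximum principle, $|\Im P|\le\eps$ on the closed unit disc. This proves (i), because the norm of a self-adjoint operator equals its numerical radius.

The Schwarz--Pick lemma for the strip $|\Im w|\le\eps$ gives $|P'(z)|\le4\eps/(\pi(1-|z|^2))$ for $|z|<1$. Szeg\H{o}'s inequality~\cite{Sz} states that a polynomial of degree at most $d$ whose real part is bounded in modulus by $\eps$ on the unit circle has derivative bounded by $d\eps$ there. We apply it to $iP$. The maximum principle, for $P'$ inside the disc and for $z^{1-d}P'$ outside, then gives $|P'(z)|\le d\eps\max\{1,|z|\}^{d-1}$. Since the derivatives in (ii) are self-adjoint, (ii) follows.

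If $x\in\G_z$, then $Q_zx=x$, that is, $S_zx-x=-iK_zx$. If $x\perp\G_z$, then $Q_z^*x=0$, that is, $S_zx+x=iK_zx$. In both cases, the inner product with $x$ is real on the left and purely imaginary on the right, so it vanishes.
\end{proof}

We combine this lemma with an elementary fact. \emph{A curve in a Hilbert space that joins a unit vector $x$ to $-x$ and avoids the open unit ball has length at least $\pi$.} Indeed, radial projection onto the unit sphere does not increase its length.

\subsection{Convergence on exponentially many intervals}\label{sec:finite}

\begin{theorem}\label{thm:finite}
Let $\eps>0$, and consider any partition of $(0,T)$ into $N\ge2$ intervals such that $\rho_2(t_n,T)\le\eps$ for $1\le n\le N-1$. This holds in particular if $\varrho\le\eps$. If $N\le N_\eps/42$, then
\[
\rho(\TPS)\le\Big(1+\frac1\pi\log\frac{N_\eps}{42(N-1)}\Big)^{-1/(N-1)}<1.
\]
\end{theorem}

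\begin{proof}
Let $1/z$ be an eigenvalue, and set $R:=\max\{1,|z|\}$. By Lemma~\ref{lem:eig}, there is a unit vector $x\in\G_z$ orthogonal to $\G_{\bar z}$. Consider the curve
\[
x\ \longrightarrow\ S_zx\ \longrightarrow\ S_0x\ \longrightarrow\ S_{\bar z}x\ \longrightarrow\ -x.
\]
Its first and last pieces are straight segments. The two middle pieces are traced by $S_\xi x$ as $\xi$ moves along the segments from $z$ to $0$ and from $0$ to $\bar z$. By Lemma~\ref{lem:family}(i) and (iii), the curve avoids the open unit ball.

By Lemma~\ref{lem:family}(i) and (ii), both $\|K_z\|$ and $\|K_{\bar z}\|$ are at most $\eps+\eps(R^d-1)=\eps R^d$. This bounds the length of each straight segment. With $s_0:=1-2/(\pi d)$, each middle piece has length at most
\[
\int_0^{s_0}\frac{4\eps\,ds}{\pi(1-s^2)}+d\eps(1-s_0)+\int_1^Rd\eps s^{d-1}ds
\le\eps\Big(\frac2\pi\log(\pi ed)+R^d-1\Big).
\]
Since the total length is at least $\pi$, we find $\pi\le2\eps\big(2R^d-1+\frac2\pi\log(\pi ed)\big)$. Multiplying by $\pi/(4\eps)$ and using $\pi e^{1+\pi/2}<42$ gives
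\[
\log N_\eps\le\pi(R^d-1)+\log(42d).
\]
As $42d<N_\eps$, this forces $R>1$. Hence $R=|z|$, and the stated bound on $1/|z|$ follows.
\end{proof}

For example, $\varrho\le1/4$ guarantees convergence on up to $460$ intervals of arbitrary lengths, and $\varrho\le1/10$ on up to $10^9$ intervals.

\subsection{A bound independent of the number of intervals}\label{sec:uniform}
On a uniform partition, shifting $A$ by $-\beta I$ almost amounts to rescaling $z$. This lets us work inside the unit disc, where the degree of $Q_z$ plays no role.

\begin{theorem}\label{thm:uniform}
Let $0<\eps\le1/3$ and $\beta\ge0$, and assume that $\varrho_\beta\le\eps$. On the uniform partitions with interval length $\Delta t$,
\[
\sup_{N\ge2}\rho(\TPS)\le\exp\Big(\frac{50}{N_\eps}-\min\{\beta\Delta t,\eps\}\Big).
\]
In particular, the time PSM is weakly scalable if $\beta\Delta t>50/N_\eps$.
\end{theorem}

\begin{proof}
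By the monotonicity in Lemma~\ref{lem:two}, we may decrease $\beta$ and assume that $\delta:=\beta\Delta t\le\eps$. We apply Lemma~\ref{lem:family} to the shifted problem, whose graph is $\G^\beta=e^{\beta t}\G$. Write
\[
e^{-\beta t}=e^{-\delta(n(t)-1/2)}h(t),\qquad\text{so that}\qquad e^{-\delta}\le h(t)^2\le e^{\delta}.
\]
Let $1/z$ be an eigenvalue of the original iteration, and set $\zeta:=ze^{-\delta}$. It suffices to prove $\log(1/|\zeta|)\le50/N_\eps$, and we may assume $|\zeta|<1$.

We have $\G_z=h\,\G^\beta_\zeta$ and $\G_{\bar z}=h\,\G^\beta_{\bar\zeta}$. Lemma~\ref{lem:eig} therefore provides a unit vector $x\in\G_\zeta^\beta$ such that $x':=h^2x/\|h^2x\|$ is orthogonal to $\G^\beta_{\bar\zeta}$. Since $\|h^2x/\cosh\delta-x\|\le\tanh\delta$, the great circle arc from $x$ to $x'$ has length at most $\arcsin(\tanh\delta)\le\delta\le\eps$. Now consider the curve
\[
x\to S_\zeta x\to S_0x\to S_{\bar\zeta}x\to S_{\bar\zeta}x'\to-x'\to-x.
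\]
Its fourth and sixth pieces are the images of that arc under $S_{\bar\zeta}$ and $-I$. The other pieces are defined as in the proof of Theorem~\ref{thm:finite}. The curve avoids the open unit ball, and $\|S_{\bar\zeta}\|\le\sqrt{1+\eps^2}$. Adding the lengths gives
\[
\pi\le\eps\big(3+\sqrt{1+\eps^2}\big)+\frac{4\eps}\pi\log\frac{1+|\zeta|}{1-|\zeta|}.
\]
For $\eps\le1/3$, we have $\frac\pi4(3+\sqrt{1+\eps^2})<\log24.5$ and $N_\eps>1639$. Hence
\[
a:=\frac{1-|\zeta|}{1+|\zeta|}\le\frac{24.5}{N_\eps}<0.015,
\qquad
\log\frac1{|\zeta|}=2\artanh a\le\frac{2a}{1-a^2}\le\frac{50}{N_\eps}.
\]
The last claim follows because $\eps N_\eps>50$ for $0<\eps\le1/3$.
\end{proof}

\section{A heat control problem without weak scalability}\label{sec:4}

We now show that the thresholds in both theorems are optimal up to absolute constants. Let $\Omega$ be a bounded Lipschitz domain, let $A=-\Delta$ on $L^2(\Omega)$ with Dirichlet conditions, and take a scalar control and a scalar observation:
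\begin{equation}\label{eq:heat}
\partial_ty-\Delta y=b(x)u(t),\qquad Cy=\int_\Omega c(x)y(x,t)\,dx.
\end{equation}

\begin{theorem}\label{thm:example}
Let $0<\eps\le1/3$ and $\nu>0$. Assume either that $\Omega=(0,1)^2$ and $\Delta t>0$ is arbitrary, or that $\Omega$ is arbitrary and $\Delta t$ is sufficiently small, depending on $\Omega$ and $\eps$. Then there are real finite linear combinations $b$ and $c$ of Dirichlet eigenfunctions for which problem~\eqref{eq:heat} has the following properties.
\begin{enumerate}
\item[(a)] With $\beta\Delta t=1/(8N_\eps)$, we have $\varrho\le\varrho_\beta\le\eps$.
\item[(b)] On the uniform partitions with interval length $\Delta t$,
\[
\rho(\TPS)>\exp\Big(\frac1{4N_\eps}\Big)\qquad\text{for every }N\ge4N_\eps.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:eig}, both properties depend only on the scalar kernel $g$. We measure time in units of $\Delta t$. This replaces $g(t)$ by $\Delta t\,g(t\Delta t)$ and $\beta$ by $\beta\Delta t$, and gives $t_n=n$. The theorem follows from Lemmas~\ref{lem:heat}, \ref{lem:fast} and~\ref{lem:div} below.

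\subsection{Construction of the kernel}
Set
\[
\eta:=\frac1{2N_\eps},\quad \kappa:=\frac{\pi}{4\log(1/\eta)},\quad r:=e^{-\eta/2},\quad \beta:=\frac\eta4,\quad N_0:=\Big\lceil\frac2\eta\Big\rceil=\lceil4N_\eps\rceil.
\]
Then $\eta<10^{-3}$ and $\kappa<1/10$. Moreover, $1/(\pi\kappa)=1/\eps+4\pi^{-2}\log2>1/\eps+1/4$. Together with $1/\sinh x\ge1/x-x/6$, this gives $\sinh(\pi\kappa)<\eps$, that is,
\begin{equation}\label{eq:gamma}
\gamma:=\cosh(\pi\kappa)<\sqrt{1+\eps^2}.
\end{equation}
The example is built from the functions
\[
\psi(w):=\kappa\log\frac{1+w}{1-w},\qquad \phi(w):=\tan\psi(w)=\sum_{j\ge1}\phi_jw^j.
\]
The function $\psi$ maps the unit disc onto the strip $|\Im\psi|<\pi\kappa/2$, which is the case of equality in the Schwarz--Pick lemma used above. The tangent converts the angle $\psi$ into the slope of a graph. Both $\psi$ and $\tan$ are odd and have nonnegative Taylor coefficients. Hence $\phi_j\ge0$ for all $j$, and $\phi_j=0$ for even $j$.

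\begin{lemma}\label{lem:phi}
The series of $\phi$ has radius of convergence larger than $e^{-\eta/8}$. Furthermore, $\phi(r)<3/2$ and
\begin{equation}\label{eq:fejer}
\sum_{j<N_0}\Big(1-\frac j{N_0}\Big)\phi_jr^{2j}>1.
\end{equation}
\end{lemma}

\begin{proof}
For $0<x\le\eta$, we have $2/x\le\coth(x/2)\le2.1/x$, and therefore
\[
\kappa\log\frac{2\eta}x\le\psi(e^{-x})-\frac\pi4\le\kappa\log\frac{2.1\eta}x.
\]
By positivity of the coefficients, the series converges at every $w\in(0,1)$ with $\psi(w)<\pi/2$. Taking $x=\eta/8$ gives $\psi(e^{-\eta/8})<\pi/4+0.29<\pi/2$, which proves the first claim. Taking $x=\eta/2$ gives $\phi(r)<\tan(\pi/4+0.15)<3/2$.

For $w:=r^2=e^{-\eta}$, the convexity of the tangent gives $\phi(w)\ge1+2\kappa\log2>1+1.38\kappa$. Also $\phi(w)<\tan(\pi/4+0.075)<1.2$, so
\[
w\phi'(w)=\big(1+\phi(w)^2\big)\frac{\kappa}{\sinh\eta}\le\frac{2.5\kappa}\eta\le1.25\kappa N_0.
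\]
The sum in~\eqref{eq:fejer} is at least $\phi(w)-w\phi'(w)/N_0>1$.
\end{proof}

We substitute for $w$ a slightly smoothed delay by one time interval. For an integer $q\ge4$, let
\[
m_q:=q\,\mathbf 1_{[1,1+1/q]},\qquad g_q:=\sum_{j\ge1}\phi_jr^jm_q^{*j},
\]
where $*j$ denotes the $j$-fold convolution. With $a_j:=\mathbf 1_{[0,1]}^{*j}$, we have $m_q^{*j}(t)=q\,a_j(q(t-j))$. This function is nonnegative, is supported in $[j,j+j/q]$, has integral one, and has $L^2$ norm at most $\sqrt q$. In particular, $\|g_q\|_{L^1}<3/2$ and $\|g_q\|_{L^2}<\frac32\sqrt q$. We look for a real kernel $g$ of~\eqref{eq:heat} such that, for a small $\theta>0$,
\begin{equation}\label{eq:close}
\|e^{\beta t}(g-g_q)\|_{L^1(0,\infty)}<\theta,\qquad\|g-g_q\|_{L^2(0,\infty)}<1.
\end{equation}

\begin{lemma}\label{lem:heat}
Let $q\ge4$ and $\theta>0$. If $\Omega=(0,1)^2$, or if $\Delta t$ is sufficiently small depending on $\Omega$, $\eps$, $q$ and $\theta$, then there are real finite combinations $b$, $c$ of eigenfunctions whose rescaled kernel satisfies~\eqref{eq:close}.
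\end{lemma}

\begin{proof}
Let $\varphi_1,\dots,\varphi_M$ be any real orthonormal eigenfunctions, with eigenvalues $\lambda_{k_1},\dots,\lambda_{k_M}$. The choice $b=\sum_i\varphi_i$ and $c=(\sqrt\nu/\Delta t)\sum_ic_i\varphi_i$ gives the rescaled kernel $g(t)=\sum_ic_i\exp(-\lambda_{k_i}\Delta t\,t)$, with arbitrary real $c_i$.

Since $re^{3\beta/2}=e^{-\eta/8}$, Lemma~\ref{lem:phi} allows us to choose $\beta'>\beta$ such that the series of $\phi$ converges at $re^{3\beta'/2}$. Then $g_q$ belongs to the weighted space $L^2((0,\infty),e^{2\beta't}dt)$, whose norm controls both norms in~\eqref{eq:close}. By M\"untz's theorem~\cite[Chapter 4]{BE}, the exponentials $e^{-\alpha_kt}$, with distinct positive $\alpha_k\to\infty$, span a dense subspace of $L^2(0,\infty)$ if $\sum_k1/\alpha_k=\infty$. Consequently, those with $\alpha_k>\beta'$ span a dense subspace of the weighted space.

The eigenvalues of the unit square include $\pi^2$ times every prime congruent to $1$ modulo $4$, as such a prime is a sum of two positive squares. The reciprocals of these primes have a divergent sum, which settles the first case.

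For a general domain, first choose a finite sum of exponentials with distinct exponents $\alpha_i>\beta'$ that satisfies~\eqref{eq:close}. These strict inequalities persist under small changes of the exponents. Weyl's law gives $\lambda_{k+1}/\lambda_k\to1$, so the distance from each $\alpha_i$ to the set $\{\lambda_k\Delta t\}_k$ tends to zero with $\Delta t$.
\end{proof}

\subsection{Fast convergence on two intervals}

\begin{lemma}\label{lem:fast}
There is a $\theta\in(0,1/8]$, depending only on $\eps$, such that~\eqref{eq:close} implies $\varrho_\beta\le\eps$ for any $q\ge4$.
\end{lemma}

\begin{proof}
The matrix function
\[
\Phi(w):=\begin{pmatrix}\cos\psi(w)\\ \sin\psi(w)\end{pmatrix}\begin{pmatrix}\cos\psi(w)&\sin\psi(w)\end{pmatrix}
\]
is analytic in the unit disc, with norm $|\cos\psi|^2+|\sin\psi|^2=\cosh(2\Im\psi)\le\gamma$. Fix $T$, and let $W$ be the convolution with $re^{\beta t}m_q(t)$ on $L^2(0,T)$. This kernel has $L^1$ norm at most $re^{3\beta/2}=e^{-\eta/8}$, so $\Phi(W)$ and $\phi(W)$ are defined by their power series. The operator $\Phi(W)$ is the compression to $(0,T)$ of a convolution on $\mathbb R$ whose Fourier multiplier takes its values in the range of $\Phi$. Hence $\|\Phi(W)\|\le\gamma$. Its first row $F=(F_1,F_2)$ satisfies
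\[
\|F\|\le\gamma,\qquad \Phi(W)=\begin{pmatrix}I\\ \phi(W)\end{pmatrix}F,\qquad F_1+F_2\phi(W)=I.
\]

The operator $\phi(W)$ is the convolution with $e^{\beta t}g_q$. By~\eqref{eq:close}, the input-output map of the shifted problem is therefore $G^\beta=\phi(W)+E$ with $\|E\|<\theta$. If $\gamma\theta<1$, we can define
\[
Q:=\begin{pmatrix}I\\ G^\beta\end{pmatrix}(I+F_2E)^{-1}F.
\]
Since $F_1+F_2G^\beta=I+F_2E$, this is a projection onto $\G^\beta$. All entries of its factors are causal scalar convolutions, so they commute and leave every $\F_\tau$ invariant. It follows that
\[
Q=(I+F_2E)^{-1}\Big(\Phi(W)+\begin{pmatrix}0\\E\end{pmatrix}F\Big),\qquad \|Q\|\le\frac{\gamma(1+\theta)}{1-\gamma\theta}.
\]
By~\eqref{eq:gamma}, this is at most $\sqrt{1+\eps^2}$ for small $\theta$, independently of $T$ and $q$. Lemma~\ref{lem:proj}(a) completes the proof.
\end{proof}

\subsection{Divergence on many intervals}
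For an exact delay, the oddness of $\phi$ would give $G_{\bar z}=-G_z$ on the imaginary axis. The operator in Lemma~\ref{lem:eig}(ii) would become $I-G_z^*G_z$, and~\eqref{eq:fejer} would produce an unstable eigenvalue. However, a heat equation cannot approximate a delay in operator norm, and we need one approximation that works for all $N\ge N_0$. We therefore compare determinants.

We write $\|\cdot\|_{\mathrm{HS}}$ and $\|\cdot\|_{\mathrm{tr}}$ for the Hilbert--Schmidt and trace norms. We use the standard facts~\cite{Simon} that $\|XX'\|_{\mathrm{tr}}\le\|X\|_{\mathrm{HS}}\|X'\|_{\mathrm{HS}}$, that $|\det(I+X)|\le\exp\|X\|_{\mathrm{tr}}$, and that $\det(I+X)$ depends analytically on $X$ and vanishes exactly when $I+X$ has a nontrivial kernel.

\begin{lemma}\label{lem:div}
There is an integer $q\ge4$, depending only on $\eps$, such that every real kernel $g$ of~\eqref{eq:heat} that satisfies~\eqref{eq:close} with $\theta\le1/8$ gives $\rho(\TPS)>1/r$ for all $N\ge N_0$.
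\end{lemma}

\begin{proof}
\emph{Step 1: choice of $q$.} For an integer $L\ge4$, let $A_j$ be the convolution with $a_j$ on $L^2(0,L)$, and let $J$ be the lower shift matrix of size $N_0$. On $\mathbb C^{N_0}\otimes L^2(0,L)$, consider the Hilbert--Schmidt operators
\[
M_s:=\sum_{j<N_0}\phi_j(rs)^j\,J^j\otimes A_j.
\]
As $L\to\infty$, the Rayleigh quotient of $M_r$ at the constant function tends to the sum in~\eqref{eq:fejer}. We fix $L$ such that $\|M_r\|>1$. Since $M_0=0$, there is an $s_*\in(0,r)$ with $\|M_{s_*}\|=1$. Let $\top$ denote transposition of kernels, without conjugation. The entire function $\det(I-M_s^\top M_s)$ vanishes at $s_*$, so the Taylor series
\[
-\log\det(I-M_s^\top M_s)=\sum_{l\ge1}\frac1l\tr\big((M_s^\top M_s)^l\big)=:\sum_{k\ge1}e_ks^k
\]
has radius of convergence at most $s_*<r$. Its coefficients are nonnegative, because all kernels are. We can thus fix first $k\ge1$ and then $q\ge L$ such that
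\begin{equation}\label{eq:choice}
e_kr^k\ge36N_0L,\qquad \sqrt q>6\cdot4^k\gamma_0,\qquad\text{where }\gamma_0:=1+\sum_{j\ge1}\sqrt j\,\phi_jr^j.
\end{equation}
The constant $\gamma_0$ is finite by Lemma~\ref{lem:phi}. None of these choices involves $N$.

\emph{Step 2: an odd comparison operator.} Let $N\ge N_0$. Let $\Gamma_j$ be the operator on $L^2(0,N)$ whose kernel is $m_q^{*j}(t-t')$ if $n(t)-n(t')=j$, and zero otherwise. Set
\[
\widetilde G_z:=\sum_{j\ge1}\phi_j(rz)^j\,\Gamma_j.
\]
On the support of $m_q^{*j}(t-t')$, we have $n(t)-n(t')\ge j$, and strict inequality requires $t'$ to lie within $j/q$ of the right end of its interval. Such $t'$ form a set of measure at most $Nj/q$. The part of the kernel discarded in $\Gamma_j$ thus has squared $L^2$ norm at most $(Nj/q)\,q=Nj$. Together with~\eqref{eq:close} and $\|g\|_{L^2}\le\frac32\sqrt q+1\le2\sqrt q$, this gives, for $|z|\le1$,
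\begin{equation}\label{eq:HS}
\|G_z\|_{\mathrm{HS}}\le2\sqrt{Nq},\qquad\|\widetilde G_z\|_{\mathrm{HS}}\le2\sqrt{Nq},\qquad\|G_z-\widetilde G_z\|_{\mathrm{HS}}\le\gamma_0\sqrt N.
\end{equation}
For $|z|\le1/4$, Young's convolution inequality bounds the operator norms of $G_z$ and $\widetilde G_z$ by $\frac14\|g_q\|_{L^1}+\frac18<\frac12$. Hence
\[
f(z):=\tr\log(I+G_z^\top G_z),\qquad\widetilde f(z):=\tr\log(I+\widetilde G_z^\top\widetilde G_z)
\]
are defined by the logarithmic series and are analytic near this closed disc. If $\|X\|,\|X'\|\le1/4$, the series gives $|\tr\log(I+X)-\tr\log(I+X')|\le\frac43\|X-X'\|_{\mathrm{tr}}$. By~\eqref{eq:HS}, we obtain $|f-\widetilde f|\le6\gamma_0N\sqrt q$ on the circle $|z|=1/4$. Cauchy's estimate and~\eqref{eq:choice} now show that the $k$-th Taylor coefficients satisfy
\begin{equation}\label{eq:coef}
|f_k-\widetilde f_k|\le6\cdot4^k\gamma_0N\sqrt q<Nq.
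\end{equation}

\emph{Step 3: the coefficient is large.} Let $s$ be real and small. We have $\widetilde G_{is}=D_i\widetilde G_sD_i^{-1}$ with $D_i$ unitary. Since only odd $j$ occur, also $\widetilde G_{is}^\top=(\widetilde G_{-is})^*=-(\widetilde G_{is})^*$. Therefore
\[
-\widetilde f(is)=\sum_{l\ge1}\frac1l\tr\big((\widetilde G_s^\top\widetilde G_s)^l\big),
\]
and comparing the coefficients of $s^k$ gives
\[
|\widetilde f_k|=r^k\sum_{l\ge1}\frac1l\sum_{j_1+\dots+j_{2l}=k}\phi_{j_1}\cdots\phi_{j_{2l}}\,
\tr\big(\Gamma_{j_1}^\top\Gamma_{j_2}\cdots\Gamma_{j_{2l-1}}^\top\Gamma_{j_{2l}}\big).
\]
Here each trace is the integral of a nonnegative function over $(0,N)^{2l}$.

Write $t=n-1+\sigma$ with $0<\sigma<1$. Call a \emph{cell} a set of times for which $n$ runs over $N_0$ consecutive indices and $\sigma$ over an interval of length $L/q$. There are $\lfloor N/N_0\rfloor\lfloor q/L\rfloor\ge Nq/(4N_0L)$ disjoint cells. After a translation and a dilation of $\sigma$ by $q$, the compression of $\Gamma_j$ to any cell becomes $J^j\otimes A_j$. In each trace, we keep only the part of the integral where all $2l$ variables lie in the same cell. Each cell then contributes exactly $e_k$, so $|\widetilde f_k|\ge Nq\,e_k/(4N_0L)$. By~\eqref{eq:choice} and~\eqref{eq:coef},
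\begin{equation}\label{eq:large}
|f_k|r^k>9Nq-Nq=8Nq.
\end{equation}

\emph{Step 4: conclusion.} Since $g$ is real, $G_z^\top=(G_{\bar z})^*$. Suppose that $\rho(\TPS)\le1/r$. By Lemma~\ref{lem:eig}, the entire function $\det(I+G_z^\top G_z)$ then has no zero with $0<|z|<r$, and at $z=0$ it is at least one. Its logarithm $f$ therefore extends analytically to $|z|<r$, with $f(0)\ge0$ and
\[
\Re f(z)\le\|G_z\|_{\mathrm{HS}}^2\le4Nq.
\]
Carath\'eodory's coefficient inequality gives
\[
|f_k|r^k\le2\Big(\sup_{|z|<r}\Re f(z)-\Re f(0)\Big)\le8Nq,
\]
which contradicts~\eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $\theta$ from Lemma~\ref{lem:fast}, $q$ from Lemma~\ref{lem:div}, and then $b$ and $c$ from Lemma~\ref{lem:heat}. In rescaled time, $\beta=\eta/4=1/(8N_\eps)$, so Lemmas~\ref{lem:fast} and~\ref{lem:two} give (a). Since $1/r=\exp(1/(4N_\eps))$ and $N_0=\lceil4N_\eps\rceil$, Lemma~\ref{lem:div} gives (b).
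\end{proof}

\subsection{Consequences}
Theorems~\ref{thm:finite} and~\ref{thm:example} determine how strong a two-interval estimate must be in order to cover $N$ intervals, including the leading constant.

\begin{corollary}
Let $\eps_N$ be the supremum of all $\eps$ such that, for every problem of Section~\ref{sec:2} with $\varrho\le\eps$, the time PSM converges on every partition into $N$ intervals. For $N\ge6560$,
\[
\frac{\pi^2}{4\log(42N)}\le\eps_N\le\frac{\pi^2}{4\log(N/4)}.
\]
The same bounds hold if only uniform partitions and problems~\eqref{eq:heat} on the unit square are allowed.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:finite} with $N_\eps=42N$, and Theorem~\ref{thm:example} with $N_\eps=N/4$. In the second case $\eps\le1/3$, because $N_{1/3}<1640$.
\end{proof}

They also show that convergence up to a bounded number of intervals never certifies weak scalability.

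\begin{corollary}
For every integer $K\ge40$ and all $\nu,\Delta t>0$, there is a problem~\eqref{eq:heat} on the unit square for which the time PSM converges on every partition of every horizon into at most $K$ intervals, and diverges on $N$ intervals of length $\Delta t$ for every $N\ge168K$.
\end{corollary}

\begin{proof}
Choose $\eps$ with $N_\eps=42K\ge1680$, and apply Theorem~\ref{thm:finite} to the problem given by Theorem~\ref{thm:example}.
\end{proof}

\section{Conclusion}\label{sec:5}

The weak scalability found in~\cite{LV} does not extend to the heat equation with a general actuator and sensor, however fast the method converges on two intervals. A two-interval factor at most $\eps\le1/3$ guarantees convergence up to a number of intervals of order $N_\eps=\exp(\pi^2/(4\eps))$. If this factor survives a shift by $-\beta$, it also guarantees weak scalability down to intervals of length of order $1/(\beta N_\eps)$. One example shows that both orders are optimal. It involves finitely many eigenmodes, so it can also be written with a diagonal matrix $A$ with positive eigenvalues.

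These are worst-case results for the stationary iteration in continuous time, and they do not address relaxation or Krylov acceleration. Theorem~\ref{thm:uniform} requires a small two-interval factor, and hence does not contain the result of~\cite{LV}, which holds for every $\nu$ when $B=C=I$. The profiles $b$ and $c$ come from a density argument that gives no bound on the number of modes or on $\|b\|\|c\|/\sqrt\nu$. It remains open how the threshold changes under such bounds, and whether optimized transmission conditions obey a similar law.

\end{document}
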